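# Minimax Rates for Detecting Regimes in Gaussian Markov Switching Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasahara and Shimotsu (2018) show that two normal regimes whose means differ by $n^{-1/8}$ can be contiguous to a single regime. This paper determines how far that rate extends to any fixed number $M$ of regimes. The null hypothesis is a stationary Gaussian autoregression of order $p$, transition probabilities are bounded below by a sufficiently small constant, and the local minimax rate is written $n^{-1/(2\kappa)}$. With a switching intercept, $\kappa=2M$. Suppose the determinant of the transition matrix is also bounded away from zero by a sufficiently small constant. Then $\kappa$ has order $M$ if the autoregression has a nonzero real root, and order $\sqrt M$ if it has nonzero roots but none is real. In this restricted problem, $\kappa=2M$ holds for every $M$ exactly when some real root has modulus in $(0,\varrho_*]$, where $\varrho_*\approx0.0908$. In Hamilton's switching mean model with a nonzero $p$-th coefficient, $\kappa$ has order $M^{1/p}$. The proofs count the states that a Markov chain needs to reproduce the joint moments of a Gaussian process.

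Key words: Markov cubature; Markov regime switching model; minimax testing; moment matching.

## 1 Introduction

Since Hamilton (1989), autoregressions with a hidden Markov regime have been a standard description of economic time series. A basic question about them is how far apart the regimes must be before any test can tell that there is more than one.

For two regimes, much is known. Carrasco et al. (2014) construct tests with power against alternatives of order $n^{-1/4}$. Qu and Zhuo (2021) analyze the likelihood ratio test when the autocorrelation of the regimes is bounded away from zero. Kasahara and Shimotsu (2018) [KS hereafter] remove that restriction and find contiguous alternatives of order $n^{-1/8}$ near serially independent regimes. Rodriguez-Rondon and Dufour (2026) develop Monte Carlo tests that allow several additional regimes.

These results suggest three improvements on KS. One could hope to keep the rate $n^{-1/8}$ against more than two regimes. One could hope to restore $n^{-1/4}$ by excluding singular transition matrices, which for two regimes means excluding serial independence. One could also hope to carry the rates over to Hamilton's original model, in which the density depends on lagged regimes and which KS leave to an extension (their footnote 5).

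This paper shows how far each improvement can go when the null hypothesis is a stationary Gaussian AR($p$). We measure an alternative by the standard deviation $\lambda$ of its switching term and write the local minimax rate as $\lambda\asymp n^{-1/(2\kappa)}$. The number of regimes $M$ is fixed as $n\to\infty$. Transition probabilities, and where indicated $|\det P|$, are bounded below by a sufficiently small constant.

| Switching term | Transition matrix $P$ | Autoregressive roots | $\kappa$ |
|---|---|---|---|
| intercept | unrestricted | any | $2M$ |
| intercept | nonsingular | some nonzero root is real | $\asymp M$ |
| intercept | nonsingular | nonzero roots exist, none real | $\asymp\sqrt M$ |
| intercept | nonsingular | no nonzero root | $2$ |
| mean | either | $p\ge1$ roots, all nonzero | $\asymp M^{1/p}$ |

The constants in $\asymp$ depend on the autoregression. The second and third rows remain valid when the variance also switches.

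We obtain exact exponents in several further cases. For example, take the AR(1) switching intercept model simulated by KS, with coefficient $\beta$, three regimes, and nonsingular $P$. The rate is $n^{-1/4}$ for $\beta=0$, $n^{-1/12}$ for $0<\beta<1/2$, and $n^{-1/8}$ for $1/2\le\beta<1$.

Our approach is to reduce the testing problem to a moment problem. A regime process is hard to detect when its autocovariance can be absorbed by the autoregressive parameters and its higher cumulants vanish at all lags. The first condition is a second-order degeneracy of the kind studied by Carrasco et al. (2014, Section 5 and supplementary Lemma D.9). The second is the time series form of the moment matching used for independent mixtures by Heinrich and Kahn (2018) and Wu and Yang (2020). In particular, the first row of the table is the counterpart of the rate $n^{-1/(4M)}$ of Wu and Yang. To our knowledge, the growth rates in the second, third, and fifth rows are new.

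The moment problem is related to the discretization of autoregressions (Tauchen and Hussey, 1991; Farmer and Toda, 2017). The closest work is Filipović et al. (2020). They define Markov cubature rules, construct them for sufficiently long time steps, and show that diffusions generally have none of order four in continuous time. Aznagulov (2026) counts the states of reversible chains that reproduce two prescribed modes. We need the number of states as a function of the order, at a given time step and without reversibility. We find its growth rate, and its exact value for even orders under weak dependence.

Section 2 sets up the problem, and Section 3 reduces it to the moment problem. Section 4 counts states. Sections 5 and 6 derive the rates for the switching intercept and switching mean models. Section 7 contains all proofs.

## 2 Notation and assumptions

Let $L$ be the lag operator and $e_j$ the $j$-th unit vector. Let $H_j$ be the Hermite polynomials, normalized to be orthonormal under $N(0,1)$. Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line and never depend on $n$ or $\lambda$.

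Let $\phi(z):=1-\phi_1z-\cdots-\phi_pz^p$ with $p\ge0$. We observe $Y_1,\dots,Y_n$ from one of the models

$$\text{intercept model:}\qquad \phi(L)Y_k=\nu+\lambda u_k+\sigma\varepsilon_k,\tag{1}$$

$$\text{mean model:}\qquad \phi(L)(Y_k-\lambda u_k)=\nu+\sigma\varepsilon_k.\tag{2}$$

Here $\lambda\ge0$, and $u_k=u(X_k)$ has mean zero and variance one. The values of $u$ need not be distinct. For $p=1$, (1) is Model 1 of KS. Model (2) is that of Hamilton (1989).

**Assumption 1.** (a) $\{X_k\}$ is a stationary Markov chain on $\{1,\dots,M\}$, $M\ge2$, with stationary distribution $\pi$ and a transition matrix $P$ whose entries are positive. (b) The $\varepsilon_k$ are iid $N(0,1)$ and independent of $\{X_k\}$. (c) $\eta:=(\nu,\phi_1,\dots,\phi_p,\sigma)$ lies in a compact set $\Theta$ on which $\sigma>0$ and $\phi(z)\ne0$ for $|z|\le1$, and $\{Y_k\}$ is the stationary solution.

Assumption 1 is maintained throughout. The null hypothesis is $\lambda=0$, with $\eta$ unknown. Fix $\eta^*$ in the interior of $\Theta$. The *roots* are the zeros of $\chi(z):=z^p\phi^*(1/z)$, and $\gamma^*$ is the autocorrelation function of the null process at $\eta^*$.

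We consider two testing problems. In the *unrestricted problem*, $\mathcal P_\epsilon:=\{P:\min_{i,j}P_{ij}\ge\epsilon\}$, as in KS. In the *nonsingular problem*, $\mathcal P_\epsilon$ also requires $|\det P|\ge\epsilon$. For $M=2$, $\det P$ is the autocorrelation of the regimes, so this is a two-sided version of the restriction of Qu and Zhuo (2021). Nonsingularity is also a usual identification condition for hidden Markov models (Gassiat et al., 2016). In either problem, $P$ is *admissible* if $P\in\mathcal P_\epsilon$ for some $\epsilon>0$.

A *local sequence* in $\mathcal P_\epsilon$ is a sequence $\vartheta_n=(\eta_n,\lambda_n,P_n,u^{(n)})$ with $\eta_n\to\eta^*$, $0<\lambda_n\to0$, and $P_n\in\mathcal P_\epsilon$. A number $j>0$ is *attainable* if, for every $\epsilon>0$ and every level in $(0,1)$, there are tests of that level on $\Theta$ whose power tends to one along every local sequence in $\mathcal P_\epsilon$ with $n\lambda_n^{2j}\to\infty$. Define

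$$\kappa:=\inf\{j:j\text{ is attainable}\}.$$

Each of our lower bounds uses one fixed pair $(P,u)$. It therefore applies to $\mathcal P_\epsilon$ for all $\epsilon$ below a constant that depends on $M$ and $\phi^*$.

## 3 Reduction to a moment problem

For $r\ge2$, call $(P,u)$ an *imitation of $\gamma$ of order $r$* if $\{u_k\}$ has autocovariance $\gamma$ and all its joint cumulants of orders $3,\dots,r$ vanish. Equivalently, its joint moments up to order $r$, at all lags, equal those of the centered Gaussian process with autocovariance $\gamma$. By Assumption 1, the matrix of an imitation has positive entries.

With $L$ acting on the lag $h$, consider the conditions

$$\phi^*(L)\gamma(h)=0\quad\text{for all }h>p,\tag{3}$$

$$\phi^*(L)^2\gamma(h)=0\quad\text{for all }h>p.\tag{4}$$

The following proposition turns an imitation into alternatives that no test can detect. Let $\mathbb P^n_\vartheta$ denote the law of $(Y_1,\dots,Y_n)$.

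**Proposition 1.** *Let $(P,u)$ be an imitation of $\gamma$ of order $r$. Suppose that $\gamma$ satisfies (3) in the intercept model, or that $\gamma=\gamma^*$ in the mean model. Then there are $\eta(\lambda)\to\eta^*$ such that, for all $n$ and all small $\lambda$,*

$$\big\|\mathbb P^n_{(\eta(\lambda),\lambda,P,u)}-\mathbb P^n_{\eta^*}\big\|_{TV}\le C\big(\sqrt n\,\lambda^{r+1}+\rho^n\big).\tag{5}$$

*Every pair $(P,u)$ satisfies (5) with $r=1$. Consequently $\kappa\ge2$ always, and $\kappa\ge r+1$ if the imitation has an admissible $P$.*

The next proposition is the converse.

**Proposition 2.** *Let $j\ge2$ be an integer. Suppose that no imitation of order $j$ with admissible $P$ satisfies (3) in the intercept model, or (4) in the mean model. Then $j$ is attainable.*

In the intercept model, the two propositions match.

**Corollary 1.** *In the intercept model, let $r^*$ be the largest order of an $M$-state imitation that has admissible $P$ and satisfies (3), with $r^*:=1$ if there is none. Then $\kappa=r^*+1$, and $\kappa$ is attainable. If $n\lambda_n^{2\kappa}\to0$, there is a local sequence with these $\lambda_n$ along which no test has limiting power above its level.*

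## 4 The number of states needed to imitate a Gaussian process

The *degree* of $\gamma$ is the rank of the Hankel matrix $[\gamma(i+j)]_{i,j\ge0}$. By Kronecker's theorem, it equals the degree of the minimal polynomial of the linearly recurrent sequence $\{\gamma(h)\}_{h\ge0}$. Define $m_d(M):=\max\{m\ge0:\binom{m+d}{d}\le M\}$ and

$$K_d(M):=\begin{cases}2m_d(M)+1&\text{if }d\ge2\text{ and }M=\binom{m_d(M)+d}{d},\\[2pt] 2m_d(M)+2&\text{otherwise.}\end{cases}$$

Thus $K_1(M)=2M$, and $K_d(M)\sim2(d!\,M)^{1/d}$ as $M\to\infty$.

### 4.1 General bounds

The first result combines the rank argument of Gilbert (1959) with the dimension count familiar from cubature (Stroud, 1971).

**Proposition 3.** *If $\gamma$ has degree at least $d\ge1$, every $M$-state imitation of $\gamma$ has order less than $K_d(M)$.*

The following constructions show that this bound has the right growth rate. They also show that it is exact for even orders when dependence is weak.

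**Proposition 4.** *Let $A$ be a nonsingular $d\times d$ matrix with spectral radius less than one.*

*(a) Suppose $\gamma$ is the autocovariance of a unit-variance linear functional of the stationary process $\xi_k=A\xi_{k-1}+\zeta_k$, where the $\zeta_k$ are iid centered normal with nonsingular covariance. There is $C$ such that, for every $r\ge2$ and $M\ge Cr^d$, $\gamma$ has an $M$-state imitation of order $r$ with nonsingular $P$.*

*(b) For each $m\ge1$ there is $\delta=\delta(d,m)>0$ with the following property. If $\gamma(h)=e_1'A^he_1$ for $h\ge0$ and the operator norm $\|A\|$ is less than $\delta$, then for every $M\ge\binom{m+d}{d}$, $\gamma$ has an $M$-state imitation of order $2m$ with nonsingular $P$.*

Part (a) builds a Markov cubature rule on a lattice. Part (b) obtains the states as eigenvectors of a truncated multiplication operator whose top block is modified, a device used for univariate quadrature by Golub (1973).

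### 4.2 First-order autoregression

Let $\varrho_*\approx0.0908$ be the unique solution in $(0,1)$ of

$$\log\varrho+\frac{2(1+\varrho)}{1-\varrho}=0.\tag{6}$$

**Proposition 5.** *Let $\gamma(h)=\varrho^{|h|}$ with $|\varrho|<1$.*

*(a) An $M$-state imitation of order $2M-1$ exists if and only if $Q_M(x,y):=\sum_{j<M}\varrho^jH_j(x)H_j(y)$ is positive for all zeros $x,y$ of $H_M$. Its transition matrix is nonsingular if $\varrho\ne0$.*

*(b) If $|\varrho|\le\varrho_*$, this condition holds for every $M$. If $|\varrho|>\varrho_*$, it fails for all sufficiently large $M$.*

*(c) If $1-|\varrho|<(12M)^{-3}$, there is no $M$-state imitation of order four.*

*(d) For $M=3$, there is an imitation of order five if $0\le\varrho<1/2$, and none of order four if $\varrho\ge1/2$.*

Part (c) is a quantitative discrete-time version of the obstruction found by Filipović et al. (2020). The imitation in (d) has $u=(-\sqrt3,0,\sqrt3)'$ and

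$$P=\frac16\begin{pmatrix}(1+\varrho)(1+2\varrho)&4(1-\varrho^2)&(1-\varrho)(1-2\varrho)\\ 1-\varrho^2&4+2\varrho^2&1-\varrho^2\\ (1-\varrho)(1-2\varrho)&4(1-\varrho^2)&(1+\varrho)(1+2\varrho)\end{pmatrix}.$$

## 5 Testing for a switching intercept

### 5.1 Homoscedastic normal distribution

The following proposition gives the growth of $\kappa$ in $M$.

**Proposition 6.** *Consider the intercept model. In the unrestricted problem, $\kappa=2M$. In the nonsingular problem, the following hold with $c>0$ depending only on $\phi^*$.*

*(a) If there is a nonzero real root, then $\max\{4,cM\}\le\kappa\le2M$.*

*(b) If there are nonzero roots and none of them is real, then $c\sqrt M\le\kappa\le K_2(M)$.*

*(c) If there is no nonzero root, then $\kappa=2$.*

The next proposition gives exact exponents.

**Proposition 7.** *Consider the nonsingular problem in the intercept model.*

*(a) If some real root satisfies $0<|\varrho|\le\varrho_*$, then $\kappa=2M$ for every $M$. Otherwise, $\kappa<2M$ for all sufficiently large $M$.*

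*(b) If $p=1$ and $1-|\phi_1^*|<(12M)^{-3}$, then $\kappa=4$.*

*(c) If $p=1$ and $M=3$, then $\kappa=6$ for $0<\phi_1^*<1/2$ and $\kappa=4$ for $1/2\le\phi_1^*<1$.*

*(d) For each $M$ there is $\delta>0$ such that, if no nonzero root is real and some root has modulus in $(0,\delta)$, then $2m_2(M)+1\le\kappa\le K_2(M)$. In that case, $\kappa=2m+1$ when $M=\binom{m+2}{2}$.*

By (a), excluding singular transition matrices may not improve the rate at all. By (b), the rate $n^{-1/8}$ survives against any given number of regimes when an AR(1) is persistent enough. Under the conditions of (d), three, six, and ten regimes give $n^{-1/6}$, $n^{-1/10}$, and $n^{-1/14}$.

**Remark 1.** For $M=2$, the alternatives behind Proposition 6(a) have regime autocorrelation equal to a root $\varrho\neq0$. Then $\sum_{j\ge1}\varrho^{j-1}\varepsilon_{k-j}$ is an affine function of $Y_{k-1},\dots,Y_{k-p}$ under the null. The information matrix in Assumption 8 of KS is therefore singular at this $\varrho$, and these alternatives lie outside their analysis.

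### 5.2 Heteroscedastic normal distribution

Replace $\sigma$ in (1) by $(\sigma^2+\lambda^2v_k)^{1/2}$, where $v_k=v(X_k)$. Normalize by $\mathbb Eu_k=\mathbb Ev_k=0$ and $\mathbb Eu_k^2+\mathbb Ev_k^2=1$. For $p=1$ this is Model 2 of KS. Let $\kappa_v$ be the exponent when local sequences also include $v$.

**Proposition 8.** *In the nonsingular problem, let $d=1$ if there is a nonzero real root and $d=2$ otherwise. Then $\kappa\le\kappa_v\le\max\{4,2m_d(M)+2\}$, where $\kappa$ is the exponent of the intercept model. Hence $\kappa_v\asymp M$ in case (a) of Proposition 6, and $\kappa_v\asymp\sqrt M$ in case (b).*

## 6 Testing for a switching mean

In the intercept model, the regimes need only imitate one real root or one conjugate pair. In Hamilton's model, they must imitate a process of degree at least $p$.

**Proposition 9.** *Consider the mean model with $p\ge1$ and $\phi_p^*\ne0$, in either testing problem.*

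*(a) $cM^{1/p}\le\kappa\le K_p(M)$, where $c>0$ depends only on $\phi^*$. If $M\le p$, then $\kappa=2$.*

*(b) For each $(p,M)$ there is $\delta>0$ such that, if all roots have modulus less than $\delta$, then $\kappa\ge2m_p(M)+1$. In that case, $\kappa=2m+1$ when $p\ge2$ and $M=\binom{m+p}{p}$.*

*(c) If $p=1$ and $|\phi_1^*|\le\varrho_*$, then $\kappa=2M$.*

**Remark 2.** With four lags, as in Hamilton (1989), and $\phi_4^*\ne0$, the rate against two regimes is $n^{-1/4}$ even when serially independent regimes are allowed. It is no slower than $n^{-1/8}$ against as many as 14 regimes. In the unrestricted intercept model, 14 regimes give $n^{-1/56}$.

**Remark 3.** The lower bounds apply to every test, including the likelihood ratio test. The upper bounds use a moment test. We do not determine the sharp constants in the order statements, and we do not treat switching autoregressive coefficients or null hypotheses with several regimes.

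## 7 Appendix

### 7.1 Proofs of the propositions and the corollary

**Proof of Proposition 1.** Let $\{g_k\}$ be centered Gaussian with autocovariance $\gamma$ and independent of $\{\varepsilon_k\}$. We choose $\eta$ so that replacing $u_k$ by $g_k$ gives exactly the null law. For $r=1$, take $g_k=0$ and $\eta=\eta^*$ instead.

*Intercept model.* Let $G(z):=\sum_h\gamma(h)z^h$. By (3), $\phi^*(z)G(z)$ contains no power above $z^p$, and hence neither does $\phi^*(z)\phi^*(1/z)G(z)$. By symmetry, the latter is a trigonometric polynomial of degree at most $p$ on $|z|=1$. The Fejér–Riesz theorem gives

$$|\phi^*(z)|^2\{1+s^2G(z)\}=c_s|\phi_s(z)|^2,\qquad|z|=1.$$

Here $\phi_s$ has degree at most $p$, has no zero in $|z|\le1$, and satisfies $\phi_s(0)=1$. The pair $(c_s,\phi_s)$ is continuous in $s$ and equals $(1,\phi^*)$ at $s=0$. Take $\phi=\phi_s$, $\sigma^2=\sigma^{*2}/c_s$, $\nu=\nu^*\phi_s(1)/\phi^*(1)$, and $\lambda=s\sigma$. With $g$ in place of $u$, the process is Gaussian with the null mean and spectrum.

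Let $U_k:=su_k+\varepsilon_k$, where $s=\lambda/\sigma$. Let $\tilde Y$ be obtained by running (1) from zero initial values with inputs $U_{1-n-p},\dots,U_n$. By Lemma 2 and Pinsker's inequality, replacing $u$ by $g$ changes the law of $\tilde Y$ by at most $C\sqrt n\lambda^{r+1}$ in total variation.

It remains to compare $Y$ with $\tilde Y$. Condition on all inputs except $\varepsilon_{1-p},\dots,\varepsilon_0$. Then $(Y_{1-p},\dots,Y_0)$ and $(\tilde Y_{1-p},\dots,\tilde Y_0)$ are normal with a common, uniformly nonsingular covariance. The expected distance between their means is at most $C\rho^n$. Both processes follow the same recursion afterwards, so their laws on $1,\dots,n$ differ by at most $C\rho^n$. The same holds with $g$, and (5) follows.

*Mean model.* Keep $\phi^*$ and $\nu^*$, and set $\sigma^2=\sigma^{*2}-\lambda^2/\operatorname{var}(\phi^*(L)^{-1}\varepsilon_k)$. Then $Y=\lambda u+Z$ with $Z$ Gaussian, and $\lambda g+Z$ has the null law. The spectral density of $Z$ is bounded below. Hence $Z$ is distributed as a fixed positive multiple of Gaussian white noise plus an independent Gaussian process. Adding an independent process cannot increase total variation, so Lemma 2 gives (5).

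Finally, if $j<r+1$, take $\lambda_n=n^{-1/(j+r+1)}$. Then $n\lambda_n^{2j}\to\infty$ while (5) tends to zero, so $j$ is not attainable. ∎

**Proof of Proposition 2.** The vanishing of the cumulants of orders $3,\dots,j$, together with (3) or (4), is a family of polynomial equations in $(\pi,P,u)$. By Hilbert's basis theorem, a finite subfamily $\mathcal E$ has the same solutions. Choose $W$ larger than $2p+1$ plus every lag that occurs in $\mathcal E$.

Let $\psi(\vartheta)$ collect the moments of $(Y_1,\dots,Y_W)$ up to order $j$. Let $\psi_0(\eta)$ be its null value and $\hat\psi$ its sample analogue. Define

$$S_n:=\sqrt n\min_{\eta\in\Theta}|\hat\psi-\psi_0(\eta)|,\qquad\Delta(\vartheta):=\min_{\eta\in\Theta}|\psi(\vartheta)-\psi_0(\eta)|.$$

By Lemma 1 and the stability of the filters, the cumulants of $Y$ of each order decay exponentially in the span of their time indices. The decay is uniform over $\eta\in\Theta$, $\lambda\le1$, and $P\in\mathcal P_\epsilon$. The covariance of two monomials in $Y$ is a sum of products of cumulants, and each product has a factor that links the two monomials. Hence $n\mathbb E|\hat\psi-\psi(\vartheta)|^2\le C$.

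Rejecting when $S_n$ exceeds a large constant therefore has the required level, and the power tends to one if $\sqrt n\Delta(\vartheta_n)\to\infty$. It suffices to show that $\liminf\Delta(\vartheta_n)/\lambda_n^j>0$ along every local sequence.

Suppose not. Along a subsequence, $\Delta(\vartheta_n)=o(\lambda_n^j)$ and $(P_n,u^{(n)})\to(P,u)$ with $P\in\mathcal P_\epsilon$, because $\pi_i\ge\epsilon$ bounds $u^{(n)}$. Let $\tilde\eta_n$ attain the minimum in $\Delta(\vartheta_n)$. The Yule–Walker equations give $\tilde\eta_n\to\eta^*$. Within the window, cumulants up to order $j$ under $\vartheta_n$ and under the null at $\tilde\eta_n$ differ by $o(\lambda_n^j)$.

In the intercept model, consider $\phi_n(L)Y_k$. Its cumulants of order $i\ge3$ are $\lambda_n^i$ times those of $u^{(n)}$ under $\vartheta_n$, and are zero under $\tilde\eta_n$. Under $\tilde\eta_n$ it is an ARMA($p,p$) process, so $\tilde\phi_n(L)$ annihilates its autocovariance at lags $h>p$. Under $\vartheta_n$, the same operation gives $\lambda_n^2\tilde\phi_n(L)\gamma_n(h)$, where $\gamma_n$ is the autocovariance of $u^{(n)}$.

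In the mean model, the cumulants of $Y$ itself have the same form for $i\ge3$. At lags $h>p$, the operator $\phi_n(L)\tilde\phi_n(L)$ annihilates the autocovariances of both Gaussian autoregressions and leaves $\lambda_n^2\phi_n(L)\tilde\phi_n(L)\gamma_n(h)$.

In both models, dividing by $\lambda_n^i$ or $\lambda_n^2$ and taking limits shows that $(P,u)$ solves $\mathcal E$. This contradicts the hypothesis. ∎

**Proof of Corollary 1.** Proposition 3 with $d=1$ gives $r^*<2M$. Apply Proposition 1 with $r=r^*$ and Proposition 2 with $j=r^*+1$. ∎

**Proof of Proposition 3.** Consider an imitation of order at least $2m$. Because $\gamma(0)=1$ and the Hankel rank is at least $d$, elimination gives finite linear forms $a_1,\dots,a_d$ in $u_0,u_{-1},\dots$ and $b_1,\dots,b_d$ in $u_0,u_1,\dots$ such that $a_1=b_1=u_0$ and $\mathbb Ea_ib_j=\delta_{ij}$. For multi-indices $\alpha$, define polynomials $A_\alpha$ of degree $|\alpha|$ by

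$$\exp\{t'a-\operatorname{var}(t'a)/2\}=\sum_\alpha t^\alpha A_\alpha/\sqrt{\alpha!}.$$

Define $B_\beta$ in the same way from $s'b$.

Under the Gaussian law, the product of the two exponentials has expectation $e^{t's}$. After multiplication by $u_0$, it has expectation $(t_1+s_1)e^{t's}$. Hence, for $|\alpha|,|\beta|\le m$, the Gaussian law satisfies

$$\mathbb EA_\alpha B_\beta=\delta_{\alpha\beta},\qquad\mathbb EA_\alpha u_0B_\beta=J_{\alpha\beta},\tag{7}$$

where the only nonzero entries of $J$ are $J_{\alpha,\alpha+e_1}=J_{\alpha+e_1,\alpha}=\sqrt{\alpha_1+1}$. The imitation satisfies the first identity. It satisfies the second if its order is at least $2m+1$.

Set $R_{\alpha i}:=\pi_i\mathbb E[A_\alpha\mid X_0=i]$ and $V_{i\beta}:=\mathbb E[B_\beta\mid X_0=i]$. Past and future are independent given $X_0$, so $RV=I$. Therefore $M\ge\binom{m+d}d$. This shows that the order of any imitation is at most $2m_d(M)+1$.

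Now suppose that $d\ge2$, $M=\binom{m+d}d$, and the order is $2m+1$. Then $R=V^{-1}$ and $RDV=J$, where $D:=\operatorname{diag}(u)$. The matrix $J$ is a direct sum of Jacobi blocks indexed by $(\alpha_2,\dots,\alpha_d)$. A block with $\alpha_2+\cdots+\alpha_d=l$ has the zeros of $H_{m+1-l}$ as its eigenvalues.

Taking $l=1$ shows that some value of $u$ is a zero of $H_m$. On the other hand, $\mathbb Eu_0^k=(RD^kV)_{00}=(J^k)_{00}$ for all $k$, so $u_0$ is supported on the zeros of $H_{m+1}$. Every state has positive probability, and consecutive Hermite polynomials have no common zero. This is a contradiction. ∎

**Proof of Proposition 4.** By Lemma 4, it suffices to construct an imitation with at most the stated number of states. Let $Tq(x):=\mathbb Eq(Ax+\zeta_0)$.

(a) Change coordinates so that $\zeta_0\sim N(0,I)$, and choose a norm $|\cdot|_*$ in which $A$ is a strict contraction. With $R$ and $\tau$ from Lemma 3, let

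$$\mathcal S:=\{x\in\tau\mathbb Z^d:|x|_*\le C_1\sqrt r\}.$$

Choose $C_1$, independently of $r$, so that this ball contains the cube $Ax+[-R\sqrt r,R\sqrt r]^d$ whenever it contains $x$. Then $|\mathcal S|\le Cr^d$.

Let row $x$ of $P$ be the product of the rules of Lemma 3 on this cube. Then

$$Pq=Tq\text{ on }\mathcal S\quad\text{for every polynomial }q\text{ of degree at most }r.\tag{8}$$

Each cube has more than $r$ lattice points per side. On these polynomials, evaluation at any point of $\mathcal S$ is therefore a linear combination of evaluations in the cube. We can thus give every entry outside the cube a small positive value and compensate inside it, preserving (8) and positivity.

The restrictions of these polynomials to $\mathcal S$ form a $P$-invariant subspace. On it, $P$ is invertible because $T$ maps the leading form $q$ to $q\circ A$. Let $\Pi$ be a projection onto this subspace. The matrix $P+t(I-\Pi)$ still satisfies (8), and its action on the quotient space is shifted by $tI$. It is therefore positive, stochastic, and nonsingular for all small $t>0$. Take it as the new $P$.

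By (8), $\pi'q=\pi'T^kq\to\mathbb Eq(\xi_0)$. A joint moment of order at most $r$ has the form $\pi'(q_0P(q_1P(\cdots q_l)))$ with $\sum_i\deg q_i\le r$. Repeated use of (8) shows that it equals the Gaussian moment. Let $u$ be the given linear functional.

(b) Take $\|A\|<1$ and $\zeta_0\sim N(0,I-AA')$. Then the stationary process has $\xi_k\sim N(0,I)$, and $g_k:=e_1'\xi_k$ has autocovariance $\gamma$. Let $\mathcal F_j\subset L^2(N(0,I))$ be spanned by the products $\prod_iH_{\alpha_i}(x_i)$ with $|\alpha|=j$. The identity

$$Te^{t'x-|t|^2/2}=e^{t'Ax-|A't|^2/2}$$

shows that $T$ acts on $\mathcal F_j$ as the $j$-th symmetric tensor power of $A'$. It is invertible there, with norm at most $\|A\|^j$. For $k_1\le\dots\le k_l$,

$$\mathbb Eg_{k_1}\cdots g_{k_l}=\langle1,\;x_1T^{k_2-k_1}x_1\cdots T^{k_l-k_{l-1}}x_11\rangle.\tag{9}$$

Multiplication by $x_1$ maps $\mathcal F_j$ into $\mathcal F_{j-1}\oplus\mathcal F_{j+1}$. Its compression to $\mathcal F:=\bigoplus_{j\le m}\mathcal F_j$ is the matrix $J$ of (7). Going from level 0 to level $m+1$ and back takes $2m+2$ factors, so $J$ may replace $x_1$ in (9) when $l\le2m+1$. When $l\le2m$, so may $J+B$ for any symmetric $B$ supported on $\mathcal F_m$. Indeed, a nonzero term containing $B$ needs $m$ further factors on each side.

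We choose $B$ so that no eigenvector of $J+B$ is orthogonal to $1$. Let $z_i\in\mathcal F_m$ be the last basis vector of the $i$-th Jacobi block. A given number is an eigenvalue of that block plus $b_iz_iz_i'$ for at most one $b_i$. Hence we can choose the $b_i$ so that $J_0:=J+\sum_ib_iz_iz_i'$ has simple spectrum. An eigenvector of a Jacobi block has a nonzero last coordinate, so no eigenvector of $J_0$ is orthogonal to $z:=\sum_iz_i$. Set $J+B:=J_0+zz'$.

If $(J+B)f=yf$ with $f\ne0$, then $(J_0-y)f=-(z'f)z$. The property of $z$ forces first $z'f\ne0$, and then the invertibility of $J_0-y$. Thus $\langle1,f\rangle$ is a nonzero multiple of $\langle1,(J_0-y)^{-1}z\rangle$. This is the off-diagonal corner entry of the inverse of a Jacobi block, which is nonzero.

Take an orthonormal eigenbasis $f_a$ of $J+B$ with $\langle1,f_a\rangle>0$, and let $u(a)$ be the eigenvalues. Define

$$\pi_a:=\langle1,f_a\rangle^2,\qquad P_{ab}:=\langle f_a,Tf_b\rangle\sqrt{\pi_b/\pi_a}.$$

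Because $T1=T^*1=1$, the rows of $P$ sum to one and $\pi$ is invariant. Moreover, $\langle f_a,Tf_b\rangle\ge\sqrt{\pi_a\pi_b}-\|A\|$. Hence $P$ is positive if $\|A\|<\delta:=\min_a\pi_a$, a number that does not depend on $A$. The matrix $P$ is nonsingular and has $\dim\mathcal F=\binom{m+d}d$ states. The moments of the chain are given by (9) with $J+B$ in place of $x_1$, which proves the claim. ∎

**Proof of Proposition 5.** Let $x_1>\dots>x_M$ be the zeros of $H_M$, and $w_a$ the Gauss weights. We use the inequality $|H_j(x)|\le e^{x^2/4}$ (Indritz, 1961) and the following classical facts (Szegő, 1975).

- The zeros satisfy $x_a^2\le4(M-1)$, and $x_a\sim2\sqrt M$ for fixed $a$.
- The weights are $w_a=1/\{(M+1)H_{M+1}(x_a)^2\}$.
- The Chebyshev–Markov–Stieltjes inequality gives $w_1+w_2\le\mathbb P(N(0,1)\ge x_3)$.
- Mehler's formula states that

$$Q_\infty(x,y):=\sum_{j\ge0}\varrho^jH_j(x)H_j(y)=\frac1{\sqrt{1-\varrho^2}}\exp\frac{2\varrho xy-\varrho^2(x^2+y^2)}{2(1-\varrho^2)}.$$

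(a) A law with at most $M$ atoms that matches $2M-1$ normal moments is the Gauss rule. Under it, $H_0,\dots,H_{M-1}$ form an orthonormal basis. The equations $\mathbb EH_i(u_0)H_j(u_1)=\varrho^j\delta_{ij}$ then force $P_{ab}=w_bQ_M(x_a,x_b)$.

Conversely, suppose this matrix is positive. It satisfies $PH_j=\varrho^jH_j$ for $j<M$, and multiplication by $u$ has matrix $J$ with $d=1$ and $m=M-1$. By the argument following (9), the chain has order $2M-1$. Its eigenvalues are $1,\varrho,\dots,\varrho^{M-1}$.

(b) The zeros are symmetric, so assume $\varrho\ge0$. At any two zeros, Mehler's formula gives $Q_\infty\ge e^{-4M\varrho/(1-\varrho)}$. Because $H_M$ vanishes there, $|Q_\infty-Q_M|\le\varrho^{M+1}e^{2M}/(1-\varrho)$. By (6), $\varrho\le\varrho_*$ is equivalent to $\varrho e^2\le e^{-4\varrho/(1-\varrho)}$. Since $\varrho_*<1/2$, this gives $Q_M>0$.

Now let $\varrho>\varrho_*$. For $x\in\{x_1,x_2\}$, put $t_l:=H_{M+l}(x)/H_{M+1}(x)$ and $a_l:=\sqrt{M+l}$. Then $t_0=0$, $t_1=1$, and $a_{l+1}t_{l+1}+a_lt_{l-1}=xt_l$. Hence $t_l\to l$ for fixed $l$ as $M\to\infty$.

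To bound $t_l$ uniformly in $M$, let $E_l:=a_l^2(t_l^2+t_{l-1}^2)-xa_lt_lt_{l-1}$. The recurrence gives $E_{l+1}=E_l+t_l^2$. Completing the square in two ways gives

$$E_l\ge(l+1)t_l^2,\qquad E_l\ge(a_lt_l-xt_{l-1}/2)^2.$$

The first inequality and $E_1=M+1$ give $E_l\le(M+1)(l+1)/2$. The second then gives $|t_l|\le|t_{l-1}|+\sqrt l$, so $|t_l|\le l^{3/2}$. By dominated convergence, for $i=1,2$,

$$(Q_\infty-Q_M)(x_1,-x_i)=(-\varrho)^{M+1}H_{M+1}(x_1)H_{M+1}(x_i)\left\{\frac{1-\varrho}{(1+\varrho)^3}+o(1)\right\}.$$

By interlacing, $H_{M+1}(x_1)$ and $H_{M+1}(x_2)$ have opposite signs, so the right-hand side is positive for one $i$. The facts about the weights show that it is then at least $\varrho^Me^{2M-o(M)}$. Meanwhile, $Q_\infty(x_1,-x_i)=e^{-4M\varrho/(1-\varrho)+o(M)}$. Thus $Q_M(x_1,-x_i)<0$ for large $M$.

(c) Suppose an imitation of order four exists. If $\varrho<0$, multiply $u_k$ by $(-1)^k$ and by an independent random sign. We may thus assume that $\varrho\ge0$ and that $u_k$ is stationary with at most $2M$ values.

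Let $t:=\lceil1/(1-\varrho)\rceil$. The increment $u_t-u_0$ has variance at least one and kurtosis three, so Hölder's inequality gives $\mathbb E|u_t-u_0|\ge3^{-1/2}$. For each gap $I$ between consecutive values, let $q_I$ be the probability that $I$ lies between $u_0$ and $u_1$. Then $\sum_Iq_I|I|^4\le\mathbb E(u_1-u_0)^4=12(1-\varrho)^2$. Therefore

$$3^{-1/2}\le\sum_I|I|\min\{1,tq_I\}\le\sum_I|I|(tq_I)^{1/4}\le(2M)^{3/4}\{24(1-\varrho)\}^{1/4},$$

which means $1-\varrho\ge(12M)^{-3}$.

(d) In a three-state imitation of order four, $H_0,H_1,H_2$ form an orthonormal basis of $L^2(\pi)$. Hence $P_{ab}=\pi_bQ_3(u(a),u(b))$, and $\sum_{j\le2}H_j(u(a))H_j(u(b))=0$ for $a\ne b$. Eliminating $H_2$ gives

$$P_{ab}=\pi_b(1-\varrho)\{1+\varrho+\varrho\,u(a)u(b)\},\qquad a\ne b.$$

Let $u_-$ and $u_+$ be the extreme values of $u$. Then $0\le\mathbb E[(u_0-u_-)(u_+-u_0)u_0^2]=-3-u_-u_+$. For $\varrho\ge0$, positivity of the entry linking these two states therefore requires $\varrho<1/2$. For $0\le\varrho<1/2$, the matrix of part (a) is the positive matrix displayed in Section 4.2. ∎

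**Proof of Proposition 6.** Propositions 2 and 3 give $\kappa\le2M$ in both problems. White noise satisfies (3) and has an imitation of order $2M-1$ by Proposition 5(a). This settles the unrestricted problem.

Let $P$ be nonsingular, and let $\gamma$ satisfy (3). Since $\gamma(h)=\pi'DP^hu$ for $h\ge0$, the minimal polynomial of $\gamma$ divides the characteristic polynomial of $P$. By (3), it also divides $z\chi(z)$. It is real and nonconstant, and we conclude that

$$\text{every zero of the minimal polynomial of }\gamma\text{ is a nonzero root.}\tag{10}$$

In case (c), no such $\gamma$ exists, so $\kappa=2$. In case (b), the degree of $\gamma$ is at least two, so $\kappa\le K_2(M)$.

For the lower bounds, a nonzero real root $\varrho$ gives the solution $\gamma(h)=\varrho^{|h|}$ of (3). A nonreal root $se^{i\omega}$ gives the solution $\gamma(h)=s^{|h|}\cos\omega h$. Proposition 4(a) applies to the first with $d=1$. It applies to the second with $d=2$, with $A$ equal to $s$ times the rotation by $\omega$ and innovation covariance $(1-s^2)I$. Together with $\kappa\ge2$, Proposition 1 gives $\kappa\ge(M/C)^{1/d}$.

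Finally, $Q_2=1\pm\varrho>0$ at the zeros of $H_2$. Proposition 5(a) and Lemma 4 therefore give $\kappa\ge4$ in case (a). ∎

**Proof of Proposition 7.** By Corollary 1, $\kappa=2M$ if and only if some admissible imitation of order $2M-1$ satisfies (3). Because $\binom{M+1}2>M$, Proposition 3 forces its degree to be one. By (10), $\gamma(h)=\varrho^{|h|}$ for a nonzero real root $\varrho$. Part (a) now follows from Proposition 5(a) and (b).

If $p=1$, (10) forces $\gamma(h)=(\phi_1^*)^{|h|}$. Parts (b) and (c) follow from Proposition 5(c) and (d) and from $4\le\kappa\le2M$. For (d), apply Proposition 4(b) to the rotation above, for which $\|A\|=s$. The lower bound is trivial when $m_2(M)=0$. ∎

**Proof of Proposition 8.** Taking $v=0$ gives $\kappa_v\ge\kappa$. The cumulant generating function of $\{\phi(L)Y_k-\nu\}$ is

$$\frac{\sigma^2|t|^2}{2}+\log\mathbb E\exp\sum_k\big(\lambda t_ku_k+\lambda^2t_k^2v_k/2\big).$$

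Hence its cumulants of order $i\ge3$ are $\lambda^i$ times those of $w_k:=u_k+(c+v_k)^{1/2}\varepsilon_k$, for any $c>\max|v|$. The latter are polynomials in $(\pi,P,u,v)$ and decay exponentially by Lemma 1. At nonzero lags, the autocovariances of $\phi(L)Y$ and $w$ are $\lambda^2\gamma$ and $\gamma$, where $\gamma$ is the autocovariance of $u$.

Let $j:=\max\{4,2m_d(M)+2\}$, and suppose $j$ is not attainable. The proof of Proposition 2 then yields $(P,u,v)$ such that $P$ is nonsingular, $\gamma$ satisfies (3), and the cumulants of $w$ of orders $3,\dots,j$ vanish.

If $u=0$, the fourth cumulant of $w_0$ is $3\mathbb Ev_0^2=3$, a contradiction. Otherwise, (10) shows that $\gamma$ has degree at least $d$, and that the shifted matrix $[\gamma(i+l+1)]_{i,l\ge0}$ has the same rank. Repeat the argument for $RV=I$ in Proposition 3, with the $a_i$ linear in $w_0,w_{-1},\dots$ and the $b_i$ linear in $w_1,w_2,\dots$. These two groups are independent given $X_0$, and that argument does not use $a_1=b_1$. It gives $M\ge\binom{m_d(M)+1+d}d$, again a contradiction. ∎

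**Proof of Proposition 9.** Let $\gamma$ be the autocovariance of an imitation that satisfies (4), and let $d$ be its degree. Then $\sum_{h\ge0}\gamma(h)z^h$ is rational, with a denominator $a$ such that $\deg a\le d$ and $a(0)=1$. Hence

$$G(z):=\sum_h\gamma(h)z^h=\frac{N(z)}{a(z)a(1/z)},$$

where $N(z)=N(1/z)$ is a nonzero Laurent polynomial. The highest power in $N$ is nonnegative, so this rational function satisfies $|G(z)|\ge c|z|^{-d}$ for large $|z|$.

By (4), the Laurent series of $\phi^*(z)^2G(z)$ has no power above $z^p$. It therefore converges on $|z|\ge1$ and is $O(|z|^p)$. Since $\phi^*$ has degree exactly $p$, we get $G(z)=O(|z|^{-p})$. Thus $d\ge p$, and Propositions 2 and 3 give $\kappa\le K_p(M)$. For $M\le p$, $K_p(M)=2$.

The lower bounds follow from Proposition 1. Use Lemma 5(a) and Proposition 4(a) for part (a), Lemma 5(b) and Proposition 4(b) for part (b), and Proposition 5(a) and (b) for part (c). ∎

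### 7.2 Auxiliary results

#### 7.2.1 Cumulants and divergence

The first lemma rests on the minorization of the conditional chain in Douc et al. (2004, Lemma 1).

**Lemma 1.** *Suppose $\min_{a,b}P_{ab}\ge\epsilon$. Reweight the law of $(X_1,\dots,X_n)$ by any product $\prod_tw_t(X_t)$ of positive functions. Under the normalized law,*

$$|\operatorname{cum}(f_1(X_{t_1}),\dots,f_j(X_{t_j}))|\le C_j(1-\epsilon)^{(\max_it_i-\min_it_i)/j}\prod_i\|f_i\|_\infty,$$

*where $C_j$ depends only on $j$.*

**Proof.** The reweighted process is Markov. For some positive functions $\beta_t$, its transition probabilities are

$$\frac{P_{ab}\beta_t(b)}{\sum_lP_{al}\beta_t(l)}\ge\epsilon\frac{\beta_t(b)}{\sum_l\beta_t(l)}.$$

Each step therefore contracts total variation by the factor $1-\epsilon$. Split the time indices at their largest gap $g$, which is at least their span divided by $j$. The joint law of the two groups is within $(1-\epsilon)^g$ of the product law, under which the cumulant vanishes. A cumulant is a fixed polynomial in the joint moments, so the bound follows. ∎

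The next lemma extends the moment-matching bound for normal mixtures to dependent data.

**Lemma 2.** *Fix $(P,u)$ and $r\ge1$. Let $\{g_k\}$ be a centered stationary Gaussian process, possibly zero, that is independent of $\{\varepsilon_k\}$ and has bounded spectral density. Suppose $u$ and $g$ have the same joint moments up to order $r$. Let $a$ and $b$ be the densities of $(\lambda u_k+\varepsilon_k)_{k=1}^n$ and $(\lambda g_k+\varepsilon_k)_{k=1}^n$. Then $\mathrm{KL}(a\|b)\le Cn\lambda^{2r+2}$ for $0\le\lambda\le1$.*

**Proof.** For fixed $y\in\mathbb R^n$, put

$$\Lambda:=\sum_t(\lambda y_tu_t-\lambda^2u_t^2/2),\qquad\hat u_k(\lambda,y):=\frac{\mathbb E[u_ke^\Lambda]}{\mathbb E[e^\Lambda]}.$$

Define $\hat g$ in the same way from $g$. Then $\nabla\log a=-y+\lambda\hat u$ and $\nabla\log b=-y+\lambda\hat g$. If $\Gamma$ is the covariance matrix of $(g_1,\dots,g_n)$, then $\|\Gamma\|\le C$ and $\hat g=\lambda\Gamma(I+\lambda^2\Gamma)^{-1}y$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) gives

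$$\mathrm{KL}(a\|b)\le\tfrac12\|I+\lambda^2\Gamma\|\int|\nabla\log(a/b)|^2a\le C\lambda^2\int|\hat u-\hat g|^2a.\tag{11}$$

The derivatives of $\hat u$ and $\hat g$ in $\lambda$ at zero, up to order $r-1$, involve only moments up to order $r$. They therefore agree.

The derivative $\partial_\lambda^r\hat u_k$ is a fixed linear combination of joint cumulants under the law reweighted by $e^\Lambda$. Each contains $u_k$ and at most $r$ entries from $\partial_\lambda\Lambda=\sum_t(y_tu_t-\lambda u_t^2)$ and $\partial^2_\lambda\Lambda=-\sum_tu_t^2$. By multilinearity and Lemma 1, uniformly in $\lambda\in[0,1]$,

$$|\partial^r_\lambda\hat u_k|\le C\Big(\sum_t\rho^{|t-k|}(1+|y_t|)\Big)^r.$$

The spectral theorem gives $|\partial_\lambda^r\hat g|\le C|y|$. Under $a$, each $y_t$ has uniformly bounded moments of every order. Taylor's formula therefore yields $\int|\hat u-\hat g|^2a\le Cn\lambda^{2r}$. Substituting into (11) completes the proof. ∎

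#### 7.2.2 Lemmas for the constructions

**Lemma 3.** *There is an absolute constant $R\ge2$ with the following property. For $r\ge1$, let $\tau:=1/(R\sqrt r)$. For every $a\in\mathbb R$, there are strictly positive weights on $\mathcal G:=(a+\tau\mathbb Z)\cap[-R\sqrt r,R\sqrt r]$ that reproduce the moments of $N(0,1)$ of orders $0,\dots,r$.*

**Proof.** We have $\sqrt{j!}\,H_j(z)=\mathbb E(z+\mathrm i\varepsilon_0)^j$, and $t^j/\sqrt{j!}\le4^je^{t^2/32}$ for $t\ge0$. Hence, for complex $z$,

$$|H_j(z)|\le(|z|+\sqrt j)^j/\sqrt{j!}\le5^je^{|z|^2/16}.\tag{12}$$

Let $\varphi$ be the standard normal density, and let $F:=H_jH_l\varphi$ with $j,l\le r$. Then $|F(x+\mathrm iy)|\le25^re^{-3x^2/8+5y^2/8}$. Shifting the contour bounds the Fourier transform of $F$ at $\omega$ by $C25^re^{-2\omega^2/5}$.

Let $B_{jl}:=\tau\sum_{x\in\mathcal G}H_j(x)H_l(x)\varphi(x)$ for $0\le j,l\le r$. Poisson summation, followed by truncation to $\mathcal G$, shows that the absolute row sums of $B-I$ are at most $\theta:=C(r+1)25^re^{-3R^2r/8}$. For large $R$ we have $\theta\le1/2$. The solution of $\sum_lB_{jl}c_l=\delta_{j0}$ then satisfies $|c_l-\delta_{l0}|\le2\theta$.

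The weights $\tau\varphi(x)\sum_lc_lH_l(x)$ reproduce the required moments. By (12), on $\mathcal G$,

$$\Big|\sum_lc_lH_l(x)-1\Big|\le2(r+1)\theta\,5^re^{R^2r/16}.$$

For $R$ large enough, this is less than one for all $r$, so the weights are positive. ∎

**Lemma 4.** *Given an $M$-state pair $(P,u)$, there is an $(M+1)$-state pair with positive transition matrix and the same law of $\{u_k\}$. Its matrix can be taken nonsingular if $P$ is.*

**Proof.** Replace one state by two copies with the same value of $u$ and the same row, and split its column equally. Add $t\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to the block of the two copies, with $t>0$ small. Merging the copies gives back the original Markov chain. The new determinant is $2t\det P$. ∎

**Lemma 5.** *Suppose $p\ge1$ and $\phi^*_p\ne0$. (a) $\gamma^*$ satisfies the hypothesis of Proposition 4(a) with $d=p$. (b) If the largest modulus $s$ of a root is at most $1/2$, then $\gamma^*(h)=e_1'A^he_1$ for $h\ge0$, where $A$ is a nonsingular $p\times p$ matrix with $\|A\|\le C_ps$.*

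**Proof.** (a) Let $A$ be the companion matrix with first row $(\phi_1^*,\dots,\phi_p^*)$. Take independent standardized copies $Z^{(0)},\dots,Z^{(p-1)}$ of the null process, and set

$$\xi_k:=p^{-1/2}\sum_{j=0}^{p-1}A^{-j}\big(Z^{(j)}_k,\dots,Z^{(j)}_{k-p+1}\big)'.$$

This is a vector autoregression with matrix $A$. Its innovation covariance is nonsingular because $e_1,A^{-1}e_1,\dots,A^{1-p}e_1$ are linearly independent. Since $e_1'A^{-j}=e_{j+1}'$, we have $e_1'\xi_k=p^{-1/2}\sum_jZ^{(j)}_{k-j}$, whose autocovariance is $\gamma^*$.

(b) We have $|\phi_j^*|\le\binom pjs^j$. The $j$-th moving average coefficient is at most $\binom{j+p-1}{p-1}s^j$ in modulus, so $|\gamma^*(h)|\le C_ps^h$ for $0\le h<p$. Put

$$b_h:=\big(\gamma^*(h),\ \gamma^*(h+1)/s,\ \dots,\ \gamma^*(h+p-1)/s^{p-1}\big)'.$$

The Yule–Walker equations give $b_{h+1}=A_0b_h$. The matrix $A_0$ has superdiagonal entries $s$ and last row $(\phi_p^*s^{1-p},\dots,\phi_1^*)$, so it is nonsingular with norm at most $C_ps$.

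Let $S:=I+(b_0-e_1)e_1'$. Both $S$ and $S^{-1}=I-(b_0-e_1)e_1'$ have norm at most $C_p$. Moreover, $Se_1=b_0$ and $e_1'S^{-1}=e_1'$. Take $A:=S^{-1}A_0S$. ∎

## References

Aznagulov, M. (2026), "How Many States Does an Exact Relaxation Model Need? Sharp State Complexity and Geometric Obstructions for Reversible Chains," arXiv:2611.27406.

Carrasco, M., Hu, L., and Ploberger, W. (2014), "Optimal Test for Markov Switching Parameters," *Econometrica*, 82, 765–784.

Douc, R., Moulines, É., and Rydén, T. (2004), "Asymptotic Properties of the Maximum Likelihood Estimator in Autoregressive Models with Markov Regime," *Annals of Statistics*, 32, 2254–2304.

Farmer, L. E. and Toda, A. A. (2017), "Discretizing Nonlinear, Non-Gaussian Markov Processes with Exact Conditional Moments," *Quantitative Economics*, 8, 651–683.

Filipović, D., Larsson, M., and Pulido, S. (2020), "Markov Cubature Rules for Polynomial Processes," *Stochastic Processes and their Applications*, 130, 1947–1971.

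Gassiat, E., Cleynen, A., and Robin, S. (2016), "Inference in Finite State Space Non Parametric Hidden Markov Models and Applications," *Statistics and Computing*, 26, 61–71.

Gilbert, E. J. (1959), "On the Identifiability Problem for Functions of Finite Markov Chains," *Annals of Mathematical Statistics*, 30, 688–697.

Golub, G. H. (1973), "Some Modified Matrix Eigenvalue Problems," *SIAM Review*, 15, 318–334.

Gross, L. (1975), "Logarithmic Sobolev Inequalities," *American Journal of Mathematics*, 97, 1061–1083.

Hamilton, J. D. (1989), "A New Approach to the Economic Analysis of Nonstationary Time Series and the Business Cycle," *Econometrica*, 57, 357–384.

Heinrich, P. and Kahn, J. (2018), "Strong Identifiability and Optimal Minimax Rates for Finite Mixture Estimation," *Annals of Statistics*, 46, 2844–2870.

Indritz, J. (1961), "An Inequality for Hermite Polynomials," *Proceedings of the American Mathematical Society*, 12, 981–983.

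Kasahara, H. and Shimotsu, K. (2018), "Testing the Number of Regimes in Markov Regime Switching Models," arXiv:1801.06862.

Qu, Z. and Zhuo, F. (2021), "Likelihood Ratio-Based Tests for Markov Regime Switching," *Review of Economic Studies*, 88, 937–968.

Rodriguez-Rondon, G. and Dufour, J.-M. (2026), "Monte Carlo Likelihood-Ratio Tests for Markov Switching Models," Bank of Canada Staff Analytical Paper 2026-34.

Stroud, A. H. (1971), *Approximate Calculation of Multiple Integrals*, Prentice-Hall.

Szegő, G. (1975), *Orthogonal Polynomials*, 4th ed., American Mathematical Society.

Tauchen, G. and Hussey, R. (1991), "Quadrature-Based Methods for Obtaining Approximate Solutions to Nonlinear Asset Pricing Models," *Econometrica*, 59, 371–396.

Wu, Y. and Yang, P. (2020), "Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments," *Annals of Statistics*, 48, 1981–2007.
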